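\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\title{\LARGE\bfseries The Computational Cost of Position Bias\\ in Learning from Pairwise Judges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Position bias in LLM judges is usually handled by randomizing the display order or by judging each pair in both orders. We study whether these remedies allow efficient learning when the position effect varies arbitrarily across prompts within a bounded interval. Quality gaps are bounded and linear in $d$ arbitrarily distributed features, verdicts are sampled through a known symmetric analytic link, and the goal is to choose between responses with expected regret $\eps$. Statistically, $O(d/\eps^2)$ verdicts suffice for every link. Computationally, we prove a dichotomy: unless learning parity with noise in dimension $N$ can be solved in time $2^{O(\sqrt N)}$, one verdict in each order permits learning in time $\poly(d,1/\eps)$ \emph{if and only if the link is logistic}. Under the same assumption, a single verdict in random order never permits it, and for a probit judge no fixed number of swaps does. For these cases we give an algorithm with running time $(d/\eps)^{O(\log(1/\eps))}$, and an unconditional statistical query lower bound $d^{\Omega(\log(1/\eps))}$ for small $\eps$ and $d\ge1/\eps$. For a logistic judge in random order, with position effects in $[-B,B]$ and $D=\tanh(B/2)$, both exponents are $\log(1/\eps)/\arcosh(D^{-2})$ up to a factor $O(1+B)$. The attenuation factor $1-D^2$ therefore governs the cost of learning as well as the fitted sensitivity.
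\end{abstract}

\section{Introduction}

Verdicts of LLM judges are used to rank models and to fit reward functions. Judges often favor a display slot, so evaluators randomize the order or collect a verdict in each order \citep{zheng2023,wang2024}. \citet{liu2026} show that averaging over orders leaves a trace. Near equal quality it multiplies a logistic judge's sensitivity by $1-D^2$, where $D$ is the net first-slot preference. Their model, OSCAR, corrects this with one position coefficient per judge.

The position effect need not be the same on every prompt, however \citep{shi2025}. Suppose that candidate A leads C by $0.2$ in log-odds on prompts where $D=0.8$, while B leads C by $0.1$ on prompts where $D=0$. The order-averaged log-odds are about $0.07$ and $0.1$. If A and B meet rarely enough, a Bradley--Terry fit ranks B above A with unlimited data. Yet every averaged comparison favors the better response, so a search for the scores that agree with the most verdicts would succeed. Once quality depends on many features of the prompt and response, exhaustive search is infeasible. Which protocols allow quality to be learned efficiently without a model of the position effect?

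The answer depends on the judge's link, and it depends on it through the attenuation law. Let $f(x)$ be the mean of a $\pm1$ verdict at perceived advantage $x$, and let $\beta$ be the position effect on one prompt. Near equal quality, order averaging attenuates the signal by $f'(\beta)/f'(0)$. The two verdicts of a swap select the same response with probability $\{1-f(\beta)^2\}/2$. Agreement thus measures the attenuation on each prompt when
\begin{equation}\label{eq:riccati}
f'(\beta)/f'(0)=1-f(\beta)^2 .
\end{equation}
This is the law $1-D^2$, and its only solutions are logistic links. For them, keeping the pairs with agreeing verdicts removes $\beta$, as in conditional logistic regression. We show that for any other link, position effects can vary the attenuation while holding the agreement rate and slot imbalance fixed. This freedom is enough to conceal a rare set of prompts on which the better response changes.

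Our contributions, for bounded linear quality gaps and the links of Section~\ref{sec:model}, are:
\begin{enumerate}
\item \textbf{Dichotomy.} Assuming subexponential hardness of learning parity with noise (LPN), one swap permits polynomial-time learning exactly for logistic links. Randomized order fails for every link, and any fixed number of swaps fails for the probit link. The negative results hold however short the interval of position effects is, and they hold unconditionally for statistical query learners (Theorem~\ref{thm:main}).
\item \textbf{Algorithm.} Bounded attenuation can be overcome in quasi-polynomial time, under every feature distribution and with one verdict per pair (Theorem~\ref{thm:alg}).
\item \textbf{Exponent.} For a logistic judge in randomized order, $1/(1-D^2)$ acts as a condition number. For strong bias, the exponent of our algorithm grows as its square root. A statistical query lower bound at small regret matches this dependence up to a logarithm of the condition number (Theorem~\ref{thm:sharp}).
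\end{enumerate}

\section{Related Work}

\textbf{Position bias and judge-aware ranking.} \citet{xu2026} and \citet{qian2026} fit judge-specific sensitivities, and \citet{liu2026} derive their attenuation under an omitted position effect. \citet{zhang2026} show that swaps identify a scalar position bias. These works concern identification and inference. We study computation when the position effect is an unrestricted bounded nuisance.

\textbf{Fixed effects.} A swap is a two-period binary choice panel in which the position effect is the fixed effect. Its elimination in the logistic model is classical \citep{rasch1960,andersen1970}, and the positive half of our dichotomy uses that argument. \citet{chamberlain2010} proved a statistical converse: with two periods, only the logistic link gives positive information for the slope. \citet{davezies2023} show that further links qualify with more periods. Theorem~\ref{thm:main} is a computational counterpart of Chamberlain's theorem. It does not follow from his result, because our target is learnable from polynomially many pairs for every link, by the maximum score criterion of \citet{manski1987}.

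\textbf{Learning with heterogeneous noise.} Prompt-dependent attenuation is a restricted form of Massart noise. The efficient algorithms of \citet{chen2020} and \citet{chandrasekaran2024} for Massart generalized linear models match the error of the noisiest admissible labels, which need not give vanishing regret. Optimal error under Massart noise is hard for statistical queries \citep{chen2020,dk2022,nasser2022} and under lattice assumptions \citep{dkmr2022}. For Gaussian features, \citet{dkktz2022} give quasi-polynomial upper and lower bounds, the latter by matching moments around a rare region. Our lower bounds share that idea and the polynomial feature expansion of \citet{dk2022}. The new requirement is to hide the joint law of several verdicts using only position effects under a prescribed link. We also use orthogonality of parities \citep{blum1994}, dual polynomials in the spirit of \citet{sherstov2011}, and polynomial secret sharing \citep{shamir1979}.

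Our algorithm runs the level-set boosting of \citet{globus2023}, a method for multicalibration \citep{hebert2018}. Calibration has been used to learn single-index models \citep{gollakota2023}, and Chebyshev certificates to learn halfspaces under well-behaved feature distributions \citep{dktz2020}. We show that two-sided attenuation bounds give such a certificate on each level set, with no distributional assumption.

\section{Learning with Prompt-Specific Order Effects}\label{sec:model}

\subsection{Model}

A response pair has a feature contrast $X\in\R^d$ and a quality gap $t=\langle w,X\rangle$, with $w$ unknown and $|t|\le1$ almost surely. It also has an unobserved position effect $\beta$ in a fixed compact interval $I$ of positive length. Pairs are independent and identically distributed, and the joint law of $(X,\beta)$ is otherwise arbitrary.

Let $o=1$ if the reference response is shown first and $o=-1$ otherwise. The verdict $Y$ is $1$ if that response is selected and $-1$ otherwise. Verdicts on a pair are independent given $(X,\beta)$ and the orders, with
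\begin{equation}\label{eq:model}
E[Y\mid X,\beta,o]=f(t+o\beta).
\end{equation}
A \emph{link} is an odd, real analytic function $f:\R\to(-1,1)$ with $f'>0$ and $f(\infty)=1$. The logistic links are $\tanh(\gamma x/2)$ and the probit links are $2\Phi(\gamma x)-1$, with sensitivity $\gamma>0$.

\subsection{Observation}

Under \emph{randomized order}, the learner observes $X$, a uniformly random $o$ and one verdict. Under \emph{$r$ swaps}, it observes $X$ and $r$ verdicts in each order. Write $\omega$ for the observation other than $X$, $\mathcal O$ for its finite set of values, and $\bar Y$ for its average verdict. Define
\[
U(t,\beta)=\tfrac12\{f(t+\beta)+f(t-\beta)\}=\tfrac12\int_{\beta-t}^{\beta+t}f'(x)\,dx .
\]
Under either protocol, $m(X)=E[\bar Y\mid X]$ equals $E[U\mid X]$. It has the sign of $t$, and
\begin{equation}\label{eq:slopes}
c_1|t|\le|m(X)|\le c_2|t|,
\end{equation}
where $c_1,c_2>0$ are the minimum and maximum of $f'$ on $I+[-1,1]$.

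\subsection{Regret}

A rule $h:\R^d\to\{\pm1\}$ selects one response from each pair. Its regret and excess classification error are
\[
\Reg(h)=E\bigl[|t|\,\one\{h(X)t<0\}\bigr],\qquad
\mathcal E(h)=E\bigl[|m(X)|\,\one\{h(X)t<0\}\bigr].
\]
A \emph{learner} knows $f$ and $I$, and on every instance returns a rule with $\Reg(h)\le\eps$ with probability at least $2/3$. We take $\eps\le1/2$ throughout. The two errors are comparable by \eqref{eq:slopes}, and
\begin{equation}\label{eq:score}
E[\bar Yh(X)]=E|m(X)|-2\mathcal E(h).
\end{equation}
Maximizing the empirical version of \eqref{eq:score} over linear rules therefore learns from $O(d/\eps^2)$ pairs, by the Vapnik--Chervonenkis (VC) bound.

\subsection{Computation}

Running times include evaluation of the returned rule and omit polynomial factors in the bit length of the data. Lower bounds allow nonlinear rules and take two forms.

A \emph{statistical query} (SQ) learner adaptively requests means of functions $q(X,\omega)\in[-1,1]$ and receives them with error at most $\tau$ \citep{kearns1998}. If it makes $Q$ queries, its \emph{cost} is $Q/\tau^2$.

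In \emph{LPN} with dimension $N$ and fixed correlation $\theta\in(0,1)$, we receive independent samples $(u,y)$, with $u$ a uniform linear functional on $\mathbb F_2^N$ and $y\in\{\pm1\}$. The task is to distinguish $E[y\mid u]=\theta(-1)^{u(s)}$, for an unknown $s$, from $E[y\mid u]=0$. The fastest known algorithm takes time $2^{O(N/\log N)}$ \citep{bkw2003}.

We call a protocol \emph{hard} for $(f,I)$ if both of the following hold.
\begin{itemize}
\item[(H1)] There are $c,\eps_0>0$ such that every SQ learner has cost at least $d^{\,c\log(1/\eps)}$ whenever $\eps\le\eps_0$ and $d\ge1/\eps$.
\item[(H2)] For every fixed $\theta$, a learner with running time $\poly(d,1/\eps)$ would solve LPN in time $2^{O(\sqrt N)}$. A learner with running time $(d/\eps)^{o(\log(1/\eps)/\log\log(1/\eps))}$ would solve it in time $2^{o(N/\log N)}$.
\end{itemize}

\section{When Swapping Restores Polynomial Time}

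\begin{theorem}[Logistic dichotomy]\label{thm:main}
Fix any link $f$ and any compact interval $I$ of positive length.
\begin{itemize}
\item[(a)] If $f$ is logistic, one swap permits learning in time $\poly(d,1/\eps)$.
\item[(b)] If $f$ is not logistic, one swap is hard.
\item[(c)] Randomized order is hard for every $f$, including the logistic links.
\item[(d)] If no nonzero polynomial $P$ satisfies $P(f,f')\equiv0$, then $r$ swaps are hard for every fixed $r$. This includes the probit links.
\end{itemize}
In particular, unless LPN is solvable in time $2^{O(\sqrt N)}$, one swap permits polynomial-time learning if and only if $f$ is logistic.
\end{theorem}

The interval $I$ need not contain zero. Hardness thus applies to a judge that always favors the first slot and whose position effect is known to any fixed positive precision. The hard instances have features in $\{\pm1\}^d$.

The proof starts from a quality gap that is almost constant and positive, except on a rare set where it changes sign. Verdicts on that set must follow the gap. On the other prompts, small changes in the position effect cancel every low-degree correlation between the features and the whole outcome $\omega$. The changes can be made whenever the moments that determine the law of $\omega$ can be varied independently. For one swap near equal quality, this means that $1,f,f^2,f'$ are linearly independent, and Equation~\eqref{eq:riccati} is the only exception. A Reed--Solomon encoding then turns the remaining high-degree correlations into noisy parities of one secret. Appendices~\ref{app:cor}--\ref{app:main} give the proof.

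\textbf{Remark.} A query $q_0(X)+q_1(X)\bar Y$ has the same mean under swapping as under randomized order. Gradients of log loss with an order-averaged label have this form, for any predictive model. The SQ bound in part (c) therefore applies to learners that use swapped verdicts only through such queries, even for a logistic judge. Part (a) also uses whether the verdicts agree.

\section{How Attenuation Sets the Running Time}

\subsection{An algorithm for bounded attenuation}

The upper bound needs only a conditional mean, and it does not require the response curve to be known. For $0\le D<1$, define
\[
\Lambda(D)=\arcosh(D^{-2}),\qquad \Lambda(0)=\infty .
\]

\begin{theorem}[Learning under bounded attenuation]\label{thm:alg}
Let $Y\in[-1,1]$ and $t=\langle w,X\rangle\in[-1,1]$, and suppose that
\[
m(X)=E[Y\mid X]=g\{a(X)\,t\},\qquad 1-D^2\le a(X)\le1 .
\]
Here $D$ is known, $a$ is unknown, and $g$ is an unknown odd, continuous, strictly increasing function with $|g(x)|\le|x|$. For every distribution of $X$, a linear rule with $\mathcal E(h)\le\eps$ can be found with probability at least $0.9$ using time and sample size
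\[
(d/\eps)^{O(1+\log(1/\eps)/\Lambda(D))}.
\]
The implied constant is absolute.
\end{theorem}

The algorithm repeatedly fits polynomial regressions on the level sets of its current prediction. A mean verdict $v>0$ can come only from gaps in an interval whose endpoints have ratio $1-D^2$. Outside that interval, $m(X)-v$ has the sign of an odd Chebyshev polynomial in $t$. The polynomial is bounded on the interval and exponentially large at gaps of the wrong sign, so regression detects even a small mass of such gaps. Appendix~\ref{app:alg} gives the algorithm and its analysis.

\begin{corollary}[Protocols for an arbitrary link]\label{cor:any}
Fix any link $f$ and compact interval $I$. Randomized order permits learning in time $(d/\eps)^{O(\log(1/\eps))}$. With $\lceil\log(1/\eps)\rceil$ swaps, time $\poly(d,1/\eps)$ suffices, given one precomputed polynomial that depends only on $f$, $I$ and $\eps$.
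\end{corollary}

A swap can simulate randomized order. The first bound therefore has the same exponent as (H1), up to a constant, in every hard case of Theorem~\ref{thm:main}.

\subsection{Dependence on the size of the position effect}

\begin{theorem}[The attenuation exponent]\label{thm:sharp}
Consider randomized order with $f(x)=\tanh(x/2)$ and $I=[-B,B]$, where $B>0$. Put $D=\tanh(B/2)$. There are absolute constants $c,C>0$ and a threshold $\eps_0(B)>0$ such that, for $\eps\le\eps_0(B)$ and $d\ge1/\eps$, learning is possible in time
\[
d^{\,C\log(1/\eps)/\Lambda(D)},
\]
and every SQ learner has cost at least
\[
d^{\,c\log(1/\eps)/\{(1+B)\Lambda(D)\}} .
\]
\end{theorem}

For weak position effects, $\Lambda(D)\sim2\log(1/B)$ and the exponents agree up to an absolute constant. For strong effects, $\Lambda(D)\sim\sqrt{2(1-D^2)}$. The coefficient of $\log(1/\eps)$ is then of order $e^{B/2}$ in the upper bound and $e^{B/2}/B$ in the lower bound. Appendix~\ref{app:sharp} proves the theorem.

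\section{Conclusion}

With bounded prompt-specific position effects, balanced presentation preserves the information needed to learn a linear quality rule. Extracting it takes quasi-polynomial time with our algorithm. Under the LPN assumption, one swap reduces this to polynomial time exactly when the judge obeys the attenuation law $1-D^2$. The lower bounds are asymptotic and worst-case over feature distributions. They concern sampled verdicts, and they do not apply when exact verdict probabilities are observed in both orders or when the dimension is fixed. We leave open the factor $1+B$ in Theorem~\ref{thm:sharp} and the full classification of links for $r\ge2$ swaps.

\appendix
\numberwithin{equation}{section}
\section{Proofs and derivations}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We show that a calibrated predictor rarely has the wrong sign, find such a predictor by regression, and convert it into a linear rule.

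Replacing $D$ by $\max(D,\eps)$ changes the claimed exponent by at most a constant factor, so assume $D\ge\eps$. Extend $g$ with slope one outside $[-1,1]$. Put $\alpha=\eps^2/100$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Choose the least odd $k$ with
\[
T_k(D^{-2})=\cosh\{k\Lambda(D)\}\ge8/\alpha^3,
\qquad\text{and set}\qquad \eta=(\alpha D^2/8)^k .
\]
Then $k=O(1+\log(1/\eps)/\Lambda(D))$ and $1/\eta=\eps^{-O(k)}$.

For a predictor $p:\R^d\to[-1,1]$ with finitely many values, let $\mathcal V(p)$ be the space of functions that are polynomials of degree at most $k$ on each level set of $p$. Call $p$ \emph{calibrated} if $E[(Y-p)H]\le\eta$ for every $H\in\mathcal V(p)$ with $|H(X)|\le1$ almost surely.

\begin{lemma}\label{lem:cheb}
If $p$ is calibrated, then
\[
P\{|p|\ge\alpha,\ \sign(p)\,t\le\alpha/2\}\le\alpha^2,\qquad
E[m^2\one\{|p|<\alpha\}]\le2\alpha .
\]
\end{lemma}

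\begin{proof}
For $\alpha\le v\le1$, put $t_1=g^{-1}(v)\ge\alpha$ and $t_2=t_1/(1-D^2)$, and define
\[
q_v(t)=T_k\!\left(\frac{2t-t_1-t_2}{t_2-t_1}\right).
\]
Since $t_2-t_1=D^2t_2$, the argument has absolute value at most $4/(\alpha D^2)$ for $|t|\le1$. The bound $|T_k(x)|\le\max(1,2|x|)^k$ gives $|q_v|\le1/\eta$.

If $t>t_2$, then $m>v$ and $q_v>0$. If $t<t_1$, then $m<v$ and $q_v<0$. On $[t_1,t_2]$ we have $(m-v)q_v\ge-2$. Finally, if $t\le\alpha/2\le t_1/2$, the argument of $T_k$ is at most $-D^{-2}$ and $v-m\ge\alpha/2$. Hence, pointwise,
\[
(m-v)\,q_v(t)\ge4\alpha^{-2}\one\{t\le\alpha/2\}-2 .
\]
For $v\le-\alpha$ use $q_v(t)=-q_{-v}(-t)$. The function $H=\eta\,q_p(t)\one\{|p|\ge\alpha\}$ belongs to $\mathcal V(p)$ and is bounded by one. Calibration therefore bounds the probability in the lemma by $3\alpha^2/4$. For the second claim, take $H=t\,\one\{|p|<\alpha\}$ and use $mt\ge m^2$ and $\eta\le\alpha$.
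\end{proof}

We use standard uniform convergence \citep{anthony1999}. Clipping a $V$-dimensional space of functions to $[-1,1]$ gives a class of pseudo-dimension at most $V$. For such a class, $\poly(V,1/\delta,\log(1/\delta'))$ samples estimate all squared losses within $\delta$ with probability $1-\delta'$. The same holds for probabilities of sets in a class of VC dimension $V$. Every step below uses fresh samples, enough to make the total failure probability at most $0.1$.

\textbf{Step 1. Regression on level sets.} Fix an equally spaced grid in $[-1,1]$ with $O(\eta^{-2})$ points and mesh at most $\eta^2/16$. Start from $p_0=0$. To obtain $p_{j+1}$, regress $Y$ on $\mathcal V(p_j)$ by least squares, clip to $[-1,1]$ and round to the grid. The regression has dimension $O(\eta^{-2}(d+1)^k)$.

Write $\mathcal L(p)=E(Y-p)^2$. If $p_j$ is not calibrated, a violating $H$ satisfies $\mathcal L(p_j+\eta H)\le\mathcal L(p_j)-\eta^2$. This comparator lies in $\mathcal V(p_j)$ and is bounded by $2$. The clipped fit has no greater empirical loss. Take enough samples that the losses of the comparator and of all clipped functions are estimated within $\eta^2/8$. Rounding costs at most $\eta^2/4$, so $\mathcal L(p_{j+1})\le\mathcal L(p_j)-\eta^2/2$. Since $\mathcal L(p_0)\le1$, one of the first $\lceil2/\eta^2\rceil+1$ predictors is calibrated.

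\textbf{Step 2. A linear rule.} For each of these predictors $p$, use linear programming to minimize over $u\in\R^d$ the empirical mean of
\[
\one\{|p(X)|\ge\alpha\}\max\{0,\,1-\sign(p(X))\langle u,X\rangle\}.
\]
Suppose that $p$ is calibrated. At $u=2w/\alpha$, this loss is at most $3/\alpha$ and vanishes outside the event in Lemma~\ref{lem:cheb}. That event has empirical frequency at most $2\alpha^2$, so the minimum is at most $6\alpha$. The VC bound then gives, for the minimizer $\hat u$,
\[
P\{|p|\ge\alpha,\ \sign(p)\langle\hat u,X\rangle\le0\}\le7\alpha .
\]
By Lemma~\ref{lem:cheb} and Cauchy--Schwarz, $h=\sign\langle\hat u,\cdot\rangle$ has $\mathcal E(h)\le7\alpha+\alpha^2+\sqrt{2\alpha}\le\eps/2$.

\textbf{Step 3. Selection.} Estimate $E[Yh(X)]$ within $\eps/2$ for every candidate rule and return the one with the largest estimate. By \eqref{eq:score}, it has $\mathcal E(h)\le\eps$. The total cost is polynomial in $(d+1)^k/\eta$, as required. \qed

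\subsection{Proofs of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:any}}\label{app:cor}

Each claim follows by constructing a label to which Theorem~\ref{thm:alg} applies. Let $B=\max_{\beta\in I}|\beta|$.

\textbf{One swap with a logistic link.} Both verdicts equal $y\in\{\pm1\}$ with conditional probability
\[
\frac{e^{y\gamma t}}{2\cosh(\gamma t)+2\cosh(\gamma\beta)} .
\]
Keep the pairs whose verdicts agree. Each pair is kept with probability at least $1/\{1+\cosh(\gamma B)\}$, and the common verdict has conditional mean $\tanh(\gamma t)$. After dividing it by $\max(1,\gamma)$, apply Theorem~\ref{thm:alg} with $D=0$. Regret under the original feature law is at most a constant times the excess error under the retained law. This proves Theorem~\ref{thm:main}(a).

\textbf{Randomized order.} Divide the verdict by $\max(1,c_2)$. By \eqref{eq:slopes}, Theorem~\ref{thm:alg} applies with a linear $g$ and $1-D^2=c_1/c_2$.

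\textbf{Logarithmically many swaps.} The function $(f^{-1})'$ is even and analytic near $[-f(B+1),f(B+1)]$. By Bernstein's theorem on analytic functions, an even polynomial of degree less than $r$ approximates it there within $O(e^{-cr})$, for some $c>0$. Let $P$ be the odd antiderivative of this polynomial. Then $(P\circ f)'=1+O(e^{-cr})$ on $[-B-1,B+1]$. Since $P$ is bounded on a fixed interval, its coefficients are at most $e^{O(r)}$.

In each order, replace $x^j$ in $P(x)$ by a product of $j$ distinct verdicts, and average the two results. The label obtained is bounded by $e^{O(r)}$ and has conditional mean
\[
\tfrac12\int_{\beta-t}^{\beta+t}(P\circ f)'(x)\,dx=t\{1+O(e^{-cr})\}.
\]
Rescale it, and apply Theorem~\ref{thm:alg} with linear $g$, $D^2=O(e^{-cr})$ and accuracy $\eps e^{-O(r)}$. For $r=\lceil\log(1/\eps)\rceil$ and small $\eps$, the exponent is bounded. For $\eps$ bounded away from zero, the previous paragraph suffices. \qed

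\subsection{Hiding a rare set from low-degree polynomials}

We show that prescribed values on a certain rare set can be cancelled, in all low-degree correlations, by very small values elsewhere.

Boolean cubes carry the uniform distribution. Write $\chi_T(z)=\prod_{j\in T}z_j$ and $\widehat\psi(T)=E[\psi\chi_T]$. A function $\psi$ has \emph{order at least $K$} if $\widehat\psi(T)=0$ whenever $|T|<K$. A string is \emph{balanced} if its entries sum to zero. Fix
\[
M=2^{17}+1,\qquad \ell_0=8M^2,\qquad \ell=\ell_0b,
\]
where $b$ is a positive integer.

\begin{lemma}\label{lem:slice}
There is a rational-valued symmetric function $\rho$ on $\{\pm1\}^\ell$, of order at least $2b$, with $\rho=1$ on balanced strings and $|\rho|\le2^{-16}$ elsewhere.
\end{lemma}

\begin{proof}
Let $\pi$ be the probability mass function of $u=\frac12\sum_jz_j$. For each $a\in\{1,\ldots,M-1\}$, interpolate at zero from the $2b$ nodes $Mi-a$, where $1-b\le i\le b$. The Lagrange weights are
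\[
\lambda(Mi-a)=\prod_{\substack{1-b\le j\le b\\ j\ne i}}\frac{a/M-j}{i-j}.
\]
All these nodes are distinct and nonzero, and have absolute value at most $Mb\le\ell/4$. Set $\lambda=0$ elsewhere, and define $\rho$ as a function of $u$ by
\[
\rho(0)=1,\qquad \rho(u)=-\frac{\pi(0)\lambda(u)}{(M-1)\pi(u)}\quad(u\ne0).
\]
Then $\sum_u\pi(u)\rho(u)q(u)=0$ for every polynomial $q$ of degree less than $2b$. Since $E[\chi_T\mid u]$ is a polynomial in $u$ of degree at most $|T|$, the order of $\rho$ is at least $2b$.

To bound $\rho$, suppose first that $x=a/M\le1/2$. The numerator of a Lagrange weight is largest in absolute value when the factor $j=0$ is omitted. It is therefore at most $(b-x)\prod_{j=1}^{b-1}(j^2-x^2)\le b!\,(b-1)!$. The case $x>1/2$ is symmetric. With $u=Mi-a$ and $i'=\max(i,1-i)$, this gives
\[
|\lambda(u)|\le\frac{b!\,(b-1)!}{(b+i'-1)!\,(b-i')!}=\prod_{j=1}^{i'-1}\frac{b-j}{b+j}\le e^{-i'(i'-1)/b}.
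\]
Since $|u|\le Mi'\le\ell/4$, we also have
\[
\frac{\pi(0)}{\pi(u)}=\prod_{j=1}^{|u|}\left(1+\frac{2j-1}{\ell/2-j+1}\right)\le e^{4u^2/\ell}\le e^{(i')^2/(2b)} .
\]
The product of the two bounds is at most $e^{1/2}$, so $|\rho(u)|\le2/(M-1)=2^{-16}$.
\end{proof}

Now let $L$ be a positive multiple of four, and put $n=\ell L$ and $K=bL/2$. Divide $z\in\{\pm1\}^n$ into blocks $z^1,\ldots,z^L$ of length $\ell$, with means $\bar z^i$. A \emph{block function} is a function of these means. Define
\[
G=\{z:\text{at least $L/2$ blocks are balanced}\},\qquad
\phi(z)=\frac1L\sum_{i=1}^L(\bar z^i)^2\in[0,1].
\]
An unbalanced block has $|\bar z^i|\ge2/\ell$, and a block is balanced with probability at least $1/\ell$. Thus
\begin{equation}\label{eq:phi}
\phi\ge2/\ell^2\ \text{ outside }G,\qquad P(\phi=0)\ge\ell^{-L}.
\end{equation}

\begin{lemma}[Extension]\label{lem:ext}
Every block function $H$ on $G$ has an extension $\psi$ to $\{\pm1\}^n$ of order at least $K$ with $|\psi|\le2^{-L}\|H\|_\infty$ outside $G$.
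\end{lemma}

\begin{proof}
For a block function $F$, let $R_iF(z)$ be $\rho(z^i)$ times the value of $F$ after block $i$ is replaced by a balanced string. These operators commute and have sup-norm operator norm at most one. Put
\[
\Pi=\sum_{\substack{J\subseteq\{1,\ldots,L\}\\|J|<L/4}}\ \prod_{i\in J}R_i\prod_{i\notin J}(\mathrm{Id}-R_i).
\]
Then $\mathrm{Id}-\Pi$ is the same sum over $|J|\ge L/4$. Each of its terms returns $\prod_{i\in J}\rho(z^i)$ times a function of the other blocks. Hence $F-\Pi F$ has order at least $2bL/4=K$.

Suppose that $F$ vanishes outside $G$. Write $F=\sum_AF_A$, where $F_A$ is supported on strings whose set of balanced blocks is exactly $A$, and $|A|\ge L/2$. For $i\notin A$, the operator $\mathrm{Id}-R_i$ leaves $F_A$ unchanged. For $i\in A$, it multiplies the norm by at most $2^{-16}$. Operators on other blocks preserve the support in block $i$, so these facts can be applied successively. Every term of $\Pi F_A$ has $|A\setminus J|\ge L/4$. Summing over at most $4^L$ pairs $(A,J)$ gives
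\[
\|\Pi F\|_\infty\le4^L\,2^{-4L}\|F\|_\infty=4^{-L}\|F\|_\infty .
\]
Extend $H$ by zero. By contraction, $F=H+\one_G\Pi F$ has a unique solution supported on $G$, and $\|F\|_\infty\le2\|H\|_\infty$. The function $\psi=F-\Pi F$ has the required properties.
\end{proof}

\subsection{From hidden patterns to lower bounds}

We now turn high-order dependence of the outcome into computational hardness. Fix a protocol and positive integers $b$ and $\Delta$. A \emph{hidden pattern of depth $\zeta>0$} consists of a polynomial $t:\{\pm1\}^n\to[-1,1]$ of degree at most $2\Delta$, and a law of $\beta\in I$ for each $z$, with the following properties.
\begin{itemize}
\item The gap satisfies $t(z)\le-\zeta$ whenever $\phi(z)=0$.
\item The outcome law is $P(\omega\mid z)=P_0(\omega)+\Psi_\omega(z)$, where every $\Psi_\omega$ has order at least $K$.
\item The mean $m_0$ of $\bar Y$ under the marginal law $P_0$ is nonnegative.
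\end{itemize}

\textbf{Encoding a secret.} Let $\mathbb F$ be the field with $2^\nu\ge n$ elements, with trace $\Tr:\mathbb F\to\mathbb F_2$. Fix distinct $x_1,\ldots,x_n\in\mathbb F$. A secret $s$ is a polynomial over $\mathbb F$ of degree less than $K$, so secrets form a binary vector space of dimension $K\nu$. Draw $a\in\mathbb F^n$ and $\xi\in\{\pm1\}^n$ uniformly and independently, and put
\[
z^s_j=\xi_j(-1)^{\Tr(a_js(x_j))}.
\]
The string $z^s$ is uniform. Let $X$ list all products of at most $2\Delta$ of the signs $\xi_j(-1)^{\Tr(a_jc)}$, for $j\le n$ and $c\in\mathbb F$. There are at most $(1+n2^\nu)^{2\Delta}\le2^{6\Delta\nu}$ products, and we pad with ones to any dimension $d\ge2^{6\Delta\nu}$.

The law of $X$ does not depend on $s$, and $t(z^s)$ is linear in $X$. Drawing $\beta$ from its law at $z^s$ therefore gives a valid instance, with expectation $E_s$. Let $E_\varnothing$ refer to the null law, under which $\omega\sim P_0$ is independent of $X$. Suppose that
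\begin{equation}\label{eq:eps}
\eps\le c_1\zeta\ell^{-L}/(1+c_2).
\end{equation}
Equations \eqref{eq:slopes} and \eqref{eq:phi} give $E_s|m|\ge m_0+2c_1\zeta\ell^{-L}$. By \eqref{eq:score},
\begin{equation}\label{eq:test}
E_s[\bar Yh]\ge m_0+2\eps\ \text{ if $\Reg(h)\le\eps$ under $s$},\qquad
E_\varnothing[\bar Yh]\le m_0\ \text{ for every $h$}.
\end{equation}

\begin{lemma}[Statistical queries]\label{lem:sq}
Fix $b$, $\Delta$ and $\zeta$, and suppose that hidden patterns exist for all large $L$. For all sufficiently small $\eps$ and all $d\ge1/\eps$, every SQ learner has cost at least
\[
d^{\,b\log(1/\eps)/(100\Delta\log\ell)} .
\]
\end{lemma}

\begin{proof}
Let $s\ne s'$ and $|T|,|T'|\ge K$. Then $\chi_T(z^s)$ and $\chi_{T'}(z^{s'})$ are orthogonal. If $T\ne T'$, this follows by averaging over $\xi$. If $T=T'$, the polynomials differ at some $x_j$ with $j\in T$, and we average over $a_j$.

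The functions $(X,\omega)\mapsto\Psi_\omega(z^s)$ are thus orthogonal for the inner product $\langle q,q'\rangle=E_X\sum_\omega qq'$. Their squared norms are at most $2$, since $\Psi$ is a difference of probability vectors. A query has squared norm at most $|\mathcal O|$, and $E_sq-E_\varnothing q=\langle q,\Psi(z^s)\rangle$. By Bessel's inequality, at most $2|\mathcal O|/\tau^2$ secrets satisfy $|E_sq-E_\varnothing q|>\tau$.

Let the oracle return the null mean whenever it is a valid answer, and fix the learner's random coins. For all but $2|\mathcal O|Q/\tau^2$ secrets, the learner follows its null run and returns the same rule $h$. Applying Bessel's inequality to $\bar Yh$ and using \eqref{eq:test}, this rule succeeds for at most $2|\mathcal O|/\eps^2$ secrets. Success with probability $2/3$ therefore requires
\[
Q/\tau^2+\eps^{-2}\ge2^{K\nu}/(3|\mathcal O|).
\]
Let $L$ be the largest multiple of four with $\ell^L\le\eps^{-1/2}$, and let $\nu=\lfloor\log_2d/(6\Delta)\rfloor$. For small $\eps$, both \eqref{eq:eps} and $2^\nu\ge n$ hold. Moreover, $L\ge\log(1/\eps)/(4\log\ell)$ and $\nu\ge\log_2d/(12\Delta)$, so
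\[
2^{K\nu}\ge d^{\,b\log(1/\eps)/(96\Delta\log\ell)} .
\]
This exponent tends to infinity as $\eps\to0$, while $\eps^{-2}\le d^2$. The claim follows.
\end{proof}

\begin{lemma}[Noisy parities]\label{lem:lpn}
Fix $b$, $\Delta$ and $\theta$. Suppose that for all large $L$ there is a hidden pattern of depth $2^{-O(n)}$ whose outcome probabilities are rational, are computable in time $2^{O(n)}$, and satisfy
\begin{equation}\label{eq:small}
\|\Psi_\omega\|_\infty\le\theta\,2^{-n}P_0(\omega)\qquad(\omega\in\mathcal O).
\end{equation}
Then (H2) holds for this $\theta$.
\end{lemma}

\begin{proof}
We convert an LPN sample $(u,y)$ on the space of secrets into an observation. Draw a uniform subset $T\subseteq\{1,\ldots,n\}$ and a uniform $\xi$. If $|T|<K$, draw $a$ uniformly. Otherwise, draw $a$ uniformly subject to
\[
\sum_{j\in T}\Tr\{a_js'(x_j)\}=u(s')\qquad\text{for every secret }s' .
\]
No nonzero secret vanishes at all these points, and the trace form is nondegenerate. The linear map from $a$ to the functional on the left is therefore onto. Hence $(a,\xi)$ is uniform and independent of $T$. Form $X$, and draw $\omega$ with probability
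\[
P_0(\omega)+2^n\theta^{-1}\widehat\Psi_\omega(T)\,y\,\chi_T(\xi).
\]
These numbers are nonnegative by \eqref{eq:small}. They sum to one because $\sum_\omega\Psi_\omega=0$.

With secret $s$ and $|T|\ge K$, we have $E[y\chi_T(\xi)\mid a,\xi,T]=\theta\chi_T(z^s)$. Averaging over $T$ gives exactly $P_0(\omega)+\Psi_\omega(z^s)$. If $y$ is an independent fair sign, we obtain the null law.

Run the learner on converted samples, stopping it at its time bound, and estimate $E[\bar Yh]$ on $O(\eps^{-2})$ more. By \eqref{eq:test}, comparing the estimate with $m_0+\eps$ distinguishes the two cases with constant advantage.

For LPN dimension $N$, take $\nu=\lceil\sqrt N\rceil$, $L=4\nu$ and $d=2^{6\Delta\nu}$, and let $\eps$ satisfy \eqref{eq:eps} within a constant factor of equality. Then $K\nu\ge N$, and we pad $u$ with uniform coordinates and the secret with zeros. For large $N$ we have $2^\nu\ge n$, and $n$, $\log d$ and $\log(1/\eps)$ are all $\Theta(\sqrt N)$. Each conversion takes time $2^{O(\sqrt N)}$. Substituting the learner's running time gives both claims in (H2).
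\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)--(d)}\label{app:main}

We show that position effects can realize hidden patterns in each of the three cases.

\textbf{Step 1. Moments of the protocol.} Let $W=\{f(t+\beta)-f(t-\beta)\}/2$, so that $f(t+o\beta)=U+oW$. As $t\to0$, we have $U/t\to f'(\beta)$ and $W\to f(\beta)$. Given $(t,\beta)$, each outcome probability is a fixed rational linear combination of the moments $\mu_0=1,\mu_1,\ldots,\mu_J$ listed below. Each $\mu_j/t^{i_j}$ extends continuously to $t=0$.
\[
\begin{array}{l|l|l|l}
\text{Protocol}&\text{Moments }\mu_j&\text{Powers }i_j&\text{Limits of }\mu_j/t^{i_j}\\\hline
\text{Randomized order}&1,\ U,\ W&0,1,0&1,\ f',\ f\\
\text{One swap}&1,\ U,\ W,\ W^2-U^2&0,1,0,0&1,\ f',\ f,\ f^2\\
r\text{ swaps}&U^iW^k,\quad i+k\le2r&i&(f')^if^k
\end{array}
\]

\textbf{Step 2. Independence of the limits.} A linear relation among the limits on $I$ holds on all of $\R$ by analyticity. For one swap, it must involve $f'$, so $f'=A_0+A_1f+A_2f^2$. Parity gives $A_1=0$. Since $f$ is bounded and tends to one, $A_0+A_2=0$. Thus $f'=A_0(1-f^2)$ and $f(x)=\tanh(A_0x)$. The limits are therefore independent for every nonlogistic link.

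For randomized order, the same argument with $A_2=0$ gives $f'=0$, so the limits are always independent. For $r$ swaps, independence follows from the hypothesis of (d). To check that hypothesis for the probit link, take $\gamma=1$ without loss of generality. As $x\to\infty$,
\[
f'(x)^i\{1-f(x)\}^k\sim C_{ik}\,x^{-k}e^{-(i+k)x^2/2},\qquad C_{ik}>0 .
\]
These rates are distinct for distinct $(i,k)$. In any nontrivial linear combination, the dominant term cannot cancel.

\textbf{Step 3. Prescribing the moments.} By independence, there are $\beta_0,\ldots,\beta_J\in I$ such that the matrix
\[
\mathsf M(t)=\bigl(\mu_j(t,\beta_k)/t^{i_j}\bigr)_{0\le j,k\le J}
\]
is invertible at $t=0$. Its first row consists of ones. Choose a rational vector $v$ with $v_0=1$ for which $\mathsf M(0)^{-1}v$ has positive entries. By continuity, there are $\delta,t_*\in(0,1)$ such that $\mathsf M(t)^{-1}(\lambda_jv_j)_j$ is a probability vector whenever $|t|\le t_*$, $\lambda_0=1$ and all $|\lambda_j-1|\le\delta$. It defines a law on $\{\beta_0,\ldots,\beta_J\}$ with
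\begin{equation}\label{eq:prescribe}
E\mu_j(t,\beta)=t^{i_j}\lambda_jv_j\qquad(0\le j\le J).
\end{equation}

\textbf{Step 4. The pattern.} Take $b=1$ and $0<t_0\le t_*$, and set
\[
t(z)=t_0S(z),\qquad S=1-2(1-\phi)^\Delta\in[-1,1].
\]
Let $\psi_j$ be the extension of $S^{i_j}-1$ from $G$ given by Lemma~\ref{lem:ext}, with $\psi_j=0$ when $i_j=0$. Define $\lambda_j=1$ on $G$ and $\lambda_j=(1+\psi_j)/S^{i_j}$ elsewhere. Outside $G$,
\[
|S-1|\le2(1-2/\ell^2)^\Delta,\qquad|\psi_j|\le2^{1-L}.
\]
Thus $|\lambda_j-1|\le\delta$ for a sufficiently large fixed $\Delta$ and all large $L$, whatever the value of $t_0$. Use \eqref{eq:prescribe} at each $z$. Both on and outside $G$,
\[
E[\mu_j\mid z]=t_0^{i_j}v_j\{1+\psi_j(z)\}.
\]
Consequently $P(\omega\mid z)=P_0(\omega)+\Psi_\omega(z)$, where $\Psi_\omega$ has order at least $K$. Here $P_0$ is the outcome law given by \eqref{eq:prescribe} at gap $t_0$ with all $\lambda_j=1$, so $m_0>0$. This is a hidden pattern of depth $t_0$. Taking $t_0=t_*$ in Lemma~\ref{lem:sq} proves (H1).

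For (H2), note that $P_0(\omega)$ is bounded below by a positive constant, because $t_0$ and $\beta$ are bounded. Only terms with $i_j\ge1$ contribute to $\Psi_\omega$, so $\|\Psi_\omega\|_\infty=O(t_0)$ uniformly in $L$. Hence \eqref{eq:small} holds when $t_0$ is a small fixed rational multiple of $2^{-n}$. The functions $\psi_j$ are obtained from rational linear systems of size at most $2^n$. The outcome probabilities are therefore rational and computable in time $2^{O(n)}$, and Lemma~\ref{lem:lpn} applies. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We track the dependence on $B$ in both arguments. Write $\Lambda=\Lambda(D)$ and $\kappa=1/(1-D^2)=\cosh^2(B/2)$.

\textbf{Upper bound.} Put $A=\cosh\beta$. Then $U=\sinh t/(\cosh t+A)$, and
\[
\frac{\partial}{\partial t}\log\frac{1+U}{1-U}=\frac{2+2A\cosh t}{1+A^2+2A\cosh t}\in\left[\frac2{1+A},\,1\right]\subseteq[1-D^2,1].
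\]
Integrating from zero shows that $U$, and hence $m$, lies between $f\{(1-D^2)t\}$ and $f(t)$. Theorem~\ref{thm:alg} applies with $g=f$. Since $|m|\ge|t|/(3\kappa)$, excess error $\eps/(3\kappa)$ suffices. For $\eps\le\eps_0(B)$ and $d\ge1/\eps$, this gives the stated running time.

\textbf{A pattern for the lower bound.} Suppose that $S$ is a polynomial in $\phi$ of degree $\Delta$, independent of $L$, such that $|S|\le1$, $S<0$ at $\phi=0$, and
\begin{equation}\label{eq:shape}
0<S_-\le S\le S_+\ \text{ for }\phi\in[2/\ell^2,1],\qquad(1-D^2)S_+<S_- .
\end{equation}
The slopes of $U(\cdot,B)$ and $U(\cdot,0)$ at zero are $(1-D^2)/2$ and $1/2$. We can therefore fix $t_0\in(0,1)$ and $m_0>0$ with
\[
U(t_0S_+,B)<m_0<U(t_0S_-,0).
\]
Put $t=t_0S$, and use Lemma~\ref{lem:ext} to extend $U(t,0)-m_0$ from $G$ to a function $\psi$. For large $L$, the value $m_0+\psi(z)$ lies between $U(t(z),B)$ and $U(t(z),0)$ at every $z$. On $G$ this is immediate. Elsewhere it follows from $|\psi|\le2^{1-L}$ and monotonicity of $U$ in $t$.

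A symmetric law of $\beta$ on $\{-B,0,B\}$ thus gives $E[U\mid z]=m_0+\psi(z)$ and $E[W\mid z]=0$. The outcome $(o,y)$ has probability $\{1+y(m_0+\psi(z))\}/4$, so this is a hidden pattern of fixed depth. By Lemma~\ref{lem:sq}, it remains to satisfy \eqref{eq:shape} with
\begin{equation}\label{eq:ratio}
\frac{b}{\Delta\log\ell}\ge\frac{c'}{(1+B)\Lambda}
\end{equation}
for an absolute $c'>0$. We use the bounds $\Lambda\ge\tanh\Lambda=\sqrt{1-D^4}\ge\kappa^{-1/2}$ and $\Lambda\ge2\log(1/D)$.

\textbf{Strong position effects.} If $\sqrt\kappa\ge\ell_0$, take $b=\lfloor\sqrt\kappa/\ell_0\rfloor$, $\Delta=1$ and $S=\phi-\ell^{-2}$. Then $S_-=\ell^{-2}\ge1/\kappa$ and $S_+<1$, so \eqref{eq:shape} holds. Also $b\ge1/(2\ell_0\Lambda)$ and $\log\ell\le\log\cosh(B/2)\le B/2$. This gives \eqref{eq:ratio}.

\textbf{Weak position effects.} If $\sqrt\kappa<\ell_0$, take $b=1$, $\Delta=\lceil\ell_0^2\log(2/D)\rceil$ and $S=1-2(1-\phi)^\Delta$. Then \eqref{eq:shape} holds with $S_-=1-D^2/2$ and $S_+=1$. Since $\Lambda\ge\max\{1/\ell_0,\,2\log(1/D)\}$, we have $\Delta=O(\Lambda)$ with an absolute constant. This gives \eqref{eq:ratio} and completes the proof. \qed

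\end{document}
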